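# The Price of Adaptivity in Online Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study loop-free Markovian Decision Processes with known deterministic transitions, in which the learner observes only the losses of the edges it traverses. Suppose that each of the $L$ layers has between $2$ and $W$ edges, and let $S$ be the maximum of $\sum_e\sqrt{q_e}$ over unit flows $q$. For every such network and every $T\ge L^2W^4$, the minimax pseudo-regret against adaptive environments is $S\sqrt T$ up to a factor $\mathcal O(\log W)$. Non-adaptive environments can be polynomially easier. For every $\gamma\in(0,1/2)$ we construct networks, with state-dependent action sets and size polynomial in $W$, on which two bounds hold for $W^{1/2+\gamma}\le T\le W$. An adaptive environment forces regret $\Omega(LT)$, while regret $W^{-c}LT$ is achievable against all non-adaptive ones, where $c>0$ depends on $\gamma$.

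## Introduction

Online learning in Markovian Decision Processes (MDPs) deals with control problems whose dynamics are known and whose costs are not. As an example, think of a router that sends one packet at a time through a network. It picks a path, learns the delays of the links on that path, and wants to be almost as fast as the best fixed path. The delays may come from traffic that has nothing to do with the router. They may also come from users who react to its earlier choices. The environment is called *non-adaptive* in the first case and *adaptive* in the second.

In general, the learner crosses a loop-free MDP with $L$ layers and $d$ state-action pairs in each of $T$ episodes. Its regret is the excess of its loss over that of the best fixed policy. When the transitions are deterministic, this is the online shortest path problem of György et al. (2007). Neu et al. (2010) introduce stochastic transitions.

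Zimin (2013) applies the Proximal Point Algorithm, under the name O-REPS, and obtains the bound $2L\sqrt{Td\ln d}$ with bandit information. Zimin and Neu (2013) sharpen it to $\mathcal O(\sqrt{LdT\ln(d/L)})$. For deterministic transitions, Audibert et al. (2014) remove the logarithm and show that $\sqrt{LdT}$ is optimal for a chain of parallel edges. Li et al. (2026) give upper and lower bounds that depend on the losses. These lower bounds concern specially chosen MDPs.

Less is known about the regret on a given network. Fan et al. (2025) determine it with full information, when the total loss of each path is bounded. Eldowa et al. (2024) relate bandit regret to the overlap between policies, with nearly matching lower bounds for particular families. The general theory of Foster et al. (2022) leaves a gap that grows with the logarithm of the number of paths, which can be of order $L$.

Our motivation is an assumption in Zimin's thesis. The environment there is non-adaptive, but the proof of the bandit bound never uses this, and neither do the proofs of the two sharper bounds. This raises two questions. How far can the bound be improved without the assumption? Can one go further with it?

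We answer the first question for every deterministic MDP, up to a logarithmic factor. Let each layer have between $2$ and $W$ edges, and let $S=\max_q\sum_e\sqrt{q_e}$ over unit flows. For $T\ge L^2W^4$, an adaptive environment forces pseudo-regret $\Omega(S\sqrt T/\log W)$ on every learner (Theorem 1.1). The algorithm of Audibert et al. (2014) achieves $4S\sqrt T$.

The answer to the second question is yes. On an explicit family of networks, learning takes $\Omega(W)$ episodes against an adaptive environment and at most $W^{1/2+\gamma}$ against a non-adaptive one (Theorem 2.1). Between these horizons the two minimax regrets differ by a power of the size of the network, although the exponent is very small. The learner is classical, but its nearly quadratic gain comes from a polynomial that underlies the search algorithm of Grover (1996). Filmus et al. (2024) separate the two kinds of environment in realizable multiclass classification. We know of no earlier polynomial separation for shortest paths.

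Chapter 1 defines the problem and proves the lower bound. Chapter 2 constructs the networks and the learner that exploits non-adaptivity.

# Chapter 1. Adaptive environments

## 1.1 The problem description

A loop-free MDP with deterministic transitions is a layered directed multigraph whose edges are the state-action pairs. We allow the set of actions to depend on the state.

**Definition 1.1 (Network).** A network $G$ has vertex sets $\mathcal X_0,\dots,\mathcal X_L$, where $\mathcal X_0$ consists of the source and $\mathcal X_L$ of the sink. The edges of layer $l$ go from $\mathcal X_{l-1}$ to $\mathcal X_l$. A *path* always runs from the source to the sink, and every edge lies on a path.

In episode $t$ the environment chooses a loss $\ell_t(e)\in[0,1]$ for each edge, and the learner chooses a random path $P_t$. The learner suffers $\ell_t(P_t)=\sum_{e\in P_t}\ell_t(e)$. After the episode it observes $\ell_t(e)$ for $e\in P_t$. We measure its performance by the pseudo-regret

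$$\mathbb E\sum_{t=1}^T\ell_t(P_t)-\min_P\mathbb E\sum_{t=1}^T\ell_t(P).$$

A non-adaptive environment fixes all losses in advance. In that case this quantity is the regret of Zimin (2013). An adaptive environment may randomize and may use $P_1,\dots,P_{t-1}$ to choose $\ell_t$. It knows the algorithm, but sees neither $P_t$ nor the learner's private randomness. We write $\mathcal R^{\rm na}_T(G)$ and $\mathcal R^{\rm ad}_T(G)$ for the two minimax values.

Let $\Theta$ be the set of unit flows, that is, the convex hull of the indicator vectors of paths. Define

$$S(G)=\max_{q\in\Theta}\sum_e\sqrt{q_e}.$$

This is a concave maximization problem. If $G$ has $d$ edges, the Cauchy–Schwarz inequality gives $S(G)\le\sqrt{Ld}$.

**Example 1.1.** The quantity $S$ is additive when networks are joined in series, and $S^2$ is additive when they are joined in parallel. A chain with $L^2$ parallel edges in one layer and two in each other layer has $S\le3L$, whereas $\sqrt{Ld}\ge L^{3/2}$.

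## 1.2 Proximal Point Algorithm

The next bound comes from the analysis of Audibert et al. (2014), stopped before the Cauchy–Schwarz step.

**Proposition 1.1.** *Every network satisfies $\mathcal R_T^{\rm ad}(G)\le4S(G)\sqrt T$.*

*Proof.* Run the Proximal Point Algorithm on $\Theta$ with $R(q)=-2\sum_e\sqrt{q_e}$, starting from the minimizer $q_1$ of $R$. Draw $P_t$ with edge probabilities $q_t$, and use the estimates $\hat\ell_t(e)=\ell_t(e)\mathbb I[e\in P_t]/q_t(e)$. The unconstrained update is

$$\tilde q_{t+1}(e)=\frac{q_t(e)}{(1+\eta\sqrt{q_t(e)}\,\hat\ell_t(e))^2}\ge q_t(e)-2\eta q_t(e)^{3/2}\hat\ell_t(e),$$

and $q_{t+1}$ is its Bregman projection onto $\Theta$. Lemma 1.5 of Zimin (2013) states that for every $q\in\Theta$

$$\sum_t\langle q_t-q,\hat\ell_t\rangle\le\sum_t\langle q_t-\tilde q_{t+1},\hat\ell_t\rangle+\frac{D_R(q,q_1)}\eta .$$

Here $D_R(q,q_1)\le R(q)-R(q_1)\le2S(G)$. Given the past and $\ell_t$, the estimate $\hat\ell_t(e)$ has mean $\ell_t(e)$ and second moment at most $1/q_t(e)$. The pseudo-regret is therefore at most $2\eta TS(G)+2S(G)/\eta$. Take $\eta=T^{-1/2}$. □

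## 1.3 Private edges

For the lower bound we first replace the optimal flow by a finite list of paths.

**Definition 1.2 (Private edge).** Given a list of $k$ paths, possibly with repetitions, an edge is *private* if it belongs to exactly one member of the list.

**Lemma 1.1.** *Suppose that every layer has between $2$ and $W$ edges. Then there is a list of $k$ paths, with $4\le k\le W^2$, whose number $m$ of private edges satisfies*

$$\frac m{\sqrt k}\ge\frac{S(G)}{12\log_2W}.$$

*Proof.* Let $\mu$ be the largest value of $m/\sqrt k$ over such lists. No edge lies on all paths, so Menger's theorem gives two edge-disjoint paths. Listing one of them once and the other three times shows that $\mu\ge L/2$.

Let $q$ attain $S(G)$. The edges with $q_e>1/4$ contribute at most $2L$ to $S(G)$, and those with $q_e\le W^{-2}$ contribute at most $L$. Together they contribute at most $6\mu$.

Every other edge belongs to a set $E_k=\{e:1/(2k)<q_e\le1/k\}$, where $k$ is a power of two with $4\le k<W^2$. There are at most $2\log_2W-1$ such values of $k$. Draw $k$ independent paths with edge probabilities $q$. An edge of $E_k$ is private with probability $kq_e(1-q_e)^{k-1}\ge1/6$. Hence $\sum_{e\in E_k}\sqrt{q_e}\le|E_k|/\sqrt k\le6\mu$. Adding the contributions proves the claim. □

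Now fix $k\ge3$ paths with $m$ private edges, and let $H$ be their union. Call two private edges equivalent if every path of $H$ contains both or neither. Each equivalence class will carry a single noisy signal, so that observing many of its edges tells no more than observing one.

The next lemma provides a flow that profits from random signs on the classes while putting little mass on any of them.

**Lemma 1.2.** *There is a family $\mathcal G$ of classes, of total size $m'\ge m/3$, with the following property. For each $\theta\in\{-1,1\}^{\mathcal G}$ there is a unit flow $Q=Q(\theta)$ in $H$, whose value $Q_g$ on the edges of each $g\in\mathcal G$ is at most $2/k$, such that for uniform $\theta$*

$$\mathbb E\sum_{g\in\mathcal G}|g|\,\theta_gQ_g\ge\frac{m'}{2k}.$$

*Proof.* Choose one representative from each class and contract all other edges of $H$. We claim that, with directions ignored, every cut of the resulting graph $H'$ has at least three edges.

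A smaller cut would be a cut of $H$ made of one or two representatives. It cannot separate the source from the sink, since all $k\ge3$ listed paths would then use these private edges. So every path of $H$ crosses it equally often in the two directions. Every edge of $H$ lies on a path of $H$. The cut therefore has two edges, and each path contains both or neither. This is impossible for distinct representatives.

Next we use an argument of Jaeger (1979). A $6$-edge-connected multigraph has three edge-disjoint spanning trees (Nash-Williams (1961); Tutte (1961)). Apply this to $H'$ with every edge doubled. Each representative is missed by at least one of the three trees. Hence some tree misses a set $F$ of representatives whose classes have total size $m'\ge m/3$. Let $\mathcal G$ consist of these classes. The graph $H-F$ is connected, so it has a spanning tree.

For $F'\subseteq F$, add modulo two the fundamental cycles of the edges of $F'$ with respect to that tree. The result has even degrees and meets $F$ exactly in $F'$. Split it into cycles and orient each of them. This gives a circulation $\Delta$ on $H$ with values in $\{-1,0,1\}$.

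Let $\mathcal C$ be the set of these circulations, and write $\Delta_g$ for the value on the representative of $g$. As $\Delta$ ranges over $\mathcal C$, the vector $(|\Delta_g|)_g$ takes every value in $\{0,1\}^{\mathcal G}$.

The contraction principle states that applying a $1$-Lipschitz function to each coordinate of a bounded set does not increase $\mathbb E\sup_x\sum_i\theta_ix_i$ (Ledoux and Talagrand (1991), Section 4.2). Applied to the absolute value, it gives

$$\mathbb E\max_{\Delta\in\mathcal C}\sum_g|g|\theta_g\Delta_g\ \ge\ \mathbb E\max_{\Delta\in\mathcal C}\sum_g|g|\theta_g|\Delta_g|=\frac{m'}2 .$$

Let $\Delta(\theta)$ attain the maximum on the left, and let $f_e$ count the listed paths through $e$. Since $f\ge1$ on $H$, the vector $Q=(f+\Delta(\theta))/k$ is a nonnegative unit flow. It is thus a mixture of paths of $H$, and so it is constant on each class. Its value there is $Q_g=(1+\Delta_g)/k$, which gives both claims. □

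## 1.4 The lower bound

A learner could discover some of the signs by concentrating on a few classes. An adaptive environment can prevent this by penalizing any class that the learner is likely to use. The penalty costs the learner more than it costs $Q$. Once the learner is forced to spread out, the usual change-of-measure argument (Auer et al. (2002)) applies to each class.

**Lemma 1.3.** *Let $k\ge3$ paths with union $H$ have $m$ private edges. If $H=G$ or $T\ge km^2$, then*

$$\mathcal R_T^{\rm ad}(G)\ge\frac m{1200}\min\Big\{\frac Tk,\sqrt{\frac Tk}\Big\}.$$

*Proof.* Assume $m\ge1$ and fix a learner. Take $\mathcal G$, a uniform $\theta$ and $Q$ from Lemma 1.2. Put

$$\epsilon=\frac1{100}\min\{1,\sqrt{k/T}\},\qquad X=\epsilon\sum_{g}|g|\theta_gQ_g .$$

Then $\mathbb EX\ge\epsilon m'/(2k)$ and $X\le2\epsilon m'/k$.

Let $\mathbf u_t$ be the history of paths and observed losses up to episode $t$, and let $p_t$ be the law of $P_t$ given $\mathbf u_{t-1}$. The environment does not see the private randomness, so $p_t$ is a function of $\mathbf u_{t-1}$ determined by the algorithm alone. In particular, the environment can compute it. Write $p_t(e)$ for the probability that the path contains $e$.

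*The losses.* Edges outside $H$ always have loss $1$. Call episode $t$ *regular* if $p_t(P\not\subseteq H)\le1/k$. In a regular episode, each $g\in\mathcal G$ is treated as follows.

1. If $p_t(g\subseteq P)>4/k$, the class is *crowded*, and all its edges have loss $1/2+\epsilon$.
2. Otherwise the class is *active*. All its edges get the same loss, a fresh independent Bernoulli variable with mean $1/2-\epsilon\theta_g$.

All remaining losses equal $1/2$. A path of $H$ that meets a class contains it, so the learner meets an active class with probability at most $5/k$.

*The information.* Take two sign vectors that differ only at $g$. Given the history and the path, the laws of the observations differ only if $g$ is active and the path meets it. Their relative entropy is then $2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le10\epsilon^2$.

By the chain rule, the two laws of $\mathbf u_{t-1}$ have relative entropy at most $50T\epsilon^2/k$. By Pinsker's inequality, their total variation distance is at most $5\epsilon\sqrt{T/k}\le1/20$. Averaging over the other signs gives

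$$\mathbb E\big|\mathbb E[\theta_g\mid\mathbf u_{t-1}]\big|\le\frac1{20}.\tag{1.1}$$

*The regret.* Every unit flow has total mass $L$. Given $\theta$ and $\mathbf u_{t-1}$, the expected regret against $Q$ in episode $t$ is therefore

$$r_t=\sum_e(p_t(e)-Q_e)\Big(\mathbb E[\ell_t(e)\mid\theta,\mathbf u_{t-1}]-\frac12\Big).$$

If the episode is not regular, then $H\ne G$. So $T\ge km^2$ and $\epsilon\le1/(100m)$, and hence $r_t\ge1/(2k)\ge X$.

In a regular episode, the edges outside $H$ contribute a nonnegative amount. A crowded class contributes at least $2\epsilon|g|/k\ge\epsilon|g|\theta_gQ_g$. An active class contributes $\epsilon|g|\theta_gQ_g-\epsilon\theta_g\sum_{e\in g}p_t(e)$. Thus, in every episode,

$$r_t\ge X-\epsilon\sum_{g\text{ active}}\theta_g\sum_{e\in g}p_t(e).$$

The set of active classes and the probabilities $p_t(e)$ are determined by $\mathbf u_{t-1}$. By (1.1),

$$\mathbb Er_t\ge\frac{\epsilon m'}{2k}-\frac{5\epsilon m'}{20k}\ge\frac{\epsilon m}{12k}.$$

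Sum over $t$ and fix a value of $\theta$ for which the total is at least its average. Since $Q(\theta)$ is a fixed mixture of paths, the expected regret against one of those paths is at least $T\epsilon m/(12k)$. □

Lemmas 1.1 and 1.3, together with $m\le LW$ and Proposition 1.1, give the main result of this chapter.

**Theorem 1.1.** *Let $G$ be any network with $L$ layers, each containing between $2$ and $W$ edges. For all $T\ge L^2W^4$,*

$$\frac{S(G)\sqrt T}{14400\log_2W}\le\mathcal R_T^{\rm ad}(G)\le4S(G)\sqrt T .$$

A layer with a single edge adds the same loss to all paths, and can be contracted before the theorem is applied.

# Chapter 2. Non-adaptive environments

The environment of Lemma 1.3 reacts to the learner's concentration. When it cannot react, the learner can study a secretly chosen part of the network closely. We use this to estimate the length of the shortest path through a subnetwork without finding that path.

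## 2.1 The networks

Fix a power of two $B\ge4$, and define the constants

$$K=B^4,\qquad \nu=\log_2(8B),\qquad s=2B^2\nu,\qquad n=(5BK3^s)^2,\qquad \kappa=B^2+144s .$$

We have $s\le K$ and $\kappa=\mathcal O(\sqrt K\log K)$.

**Definition 2.1.** The network $G_0$ is a single edge. The network $G_j$ consists of $n$ *bundles* in series. Each bundle consists of $K$ copies of $G_{j-1}$ in parallel, called its *branches*.

The network $G_j$ has $n^j$ layers of $K^j$ edges each, and its edges can be partitioned into $K^j$ paths. Replacing every edge of $G_i$ by a copy of $G_j$ gives $G_{i+j}$.

For a loss vector $y$, let $V_j(y)$ be the smallest loss of a path in $G_j$, divided by $n^j$. It is the average, over the bundles, of the smallest value of $V_{j-1}$ among their branches.

## 2.2 Detecting a marked column

We want to estimate a minimum over $K$ branches after examining only $s$ of them. A large variance is acceptable, because we will average over $n$ bundles. Trading variance for bias by polynomial approximation is familiar from functional estimation (Cai and Low (2011)). Kong et al. (2020) show, for contextual bandits, that the optimal value can be cheaper to estimate than an optimal policy.

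Our polynomial is a time average of the iteration of Grover (1996). The passage from quantum queries to polynomials is due to Beals et al. (2001), and Aaronson and Ambainis (2015) use a separate input for each query. We need separate inputs because repeated measurements of a branch need not agree.

**Lemma 2.1.** *There are a function $p:\{0,1\}^{s\times K}\to[-1,1]$, random indices $a_1,\dots,a_s$ chosen without looking at $x$, and a randomized estimate $\hat p(x)$ that reads only the entries $x_{i,a_i}$, such that*

1. *$p(0)=1$;*
2. *$|p(x)|\le1/(8B)$ whenever some column of $x$ consists of ones;*
3. *$\mathbb E\hat p(x)=p(x)$ and $|\hat p(x)|\le3^s$ for every $x$.*

*Proof.* First consider $\sigma=2\sqrt K$ rows. Let $U=\frac2K\mathbf 1\mathbf 1^\top-I$, and let $O_i$ be diagonal with entries $1-2x_{i,a}$. Define $z_0=\mathbf 1$ and $z_i=UO_iz_{i-1}$. Write $\bar z_i$ for the mean of the entries of $z_i$, and put

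$$p_0(x)=\frac1\sigma\sum_{i=1}^\sigma\bar z_i .$$

All these matrices are orthogonal, so $\|z_i\|_2=\sqrt K$ and $|p_0|\le1$. If $x=0$, then $z_i=\mathbf 1$ for all $i$, and $p_0=1$.

The matrix $U$ preserves the mean of a vector. If column $a$ consists of ones, it follows that $z_i(a)=2\bar z_i+z_{i-1}(a)$. Hence $z_\sigma(a)=1+2\sigma p_0$, and $|p_0|\le(\sqrt K+1)/(2\sigma)\le1/2$.

To estimate $p_0$, draw $a_1$ uniformly and set $\omega_1=1$. For $i\ge2$, with probability $2/3$ draw a fresh uniform $a_i$ and set $\omega_i=3$. Otherwise set $a_i=a_{i-1}$ and $\omega_i=-3$. Given the earlier draws, the mean of $\omega_i\mathbb I[a_i=a]$ is $U_{a,a_{i-1}}$. Therefore

$$\mathbb E\prod_{l=1}^i\omega_l(1-2x_{l,a_l})=\frac1K\mathbf 1^\top O_iUO_{i-1}\cdots UO_1\mathbf 1=\bar z_i .$$

The average of these products over $i\le\sigma$ is an unbiased estimate of $p_0$, bounded by $3^\sigma$.

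Finally, split the $s$ rows into $\nu$ groups of $\sigma$. Let $p$ be the product of the $\nu$ values of $p_0$, and let $\hat p$ be the product of independent estimates of them. Since $2^{-\nu}=1/(8B)$, all three properties follow. □

## 2.3 Idealized setting

For the moment, suppose that there is a fixed loss vector $y$ with entries in $[0,1]$, which we can measure along any path to any precision.

**Definition 2.2 (Survey).** A survey has a fixed list of precisions $\epsilon_l\in(0,1)$, and its *cost* is $\sum_l\epsilon_l^{-2}$. It draws one path for each entry of the list, all before seeing any answer. Query $l$ reveals a vector $y_l$ on the edges of the $l$-th path, and the survey then outputs a number. The answers are *valid* if the vectors $y_l$ are fixed on all edges, independently of the survey's randomness, and satisfy $\|y_l-y\|_\infty\le\epsilon_l$.

Measuring every edge of $G_j$ to precision $\epsilon$ costs $K^j/\epsilon^2$. The next lemma replaces $K$ by $\kappa$. Its recursion first locates the value roughly and then corrects it locally, a pattern also used by Grill et al. (2019).

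**Lemma 2.2.** *For every $j\ge0$ and $\epsilon>0$ there is a survey of $G_j$, of cost at most $\kappa^j/\epsilon^2$, whose output $\hat V$ satisfies*

$$|\mathbb E\hat V-V_j(y)|\le\epsilon,\qquad\operatorname{Var}\hat V\le\epsilon^2/K^2$$

*for every $y$ and all valid answers.*

*Proof.* If $\epsilon\ge1$, make no queries and output $0$. If $j=0$, query the edge once with precision $\epsilon$. Otherwise we use induction on $j$.

The list consists of $K$ *rough* segments, each a copy of the list for $(j-1,B\epsilon)$, followed by $s$ *fine* segments, each a copy of the list for $(j-1,\epsilon/12)$. Its cost is at most $(K/B^2+144s)\kappa^{j-1}/\epsilon^2=\kappa^j/\epsilon^2$.

Each bundle uses independent randomness, and a query concatenates the paths requested by the bundles. In rough segment $a$, a bundle surveys its branch $a$ and gets an output $Z_a$. In fine segment $i$, it surveys the branch $a_i$ supplied by Lemma 2.1.

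For the analysis, let $Y_{i,a}$ be the output that a survey of branch $a$ would give in fine segment $i$, with its own independent randomness. This is defined for all $i$ and $a$, because the answers are fixed on all edges. Put

$$Z=\min_aZ_a,\qquad \mathcal I=[Z-B\epsilon,Z+B\epsilon],\qquad x^w_{i,a}=\mathbb I[Y_{i,a}\le w].$$

The bundle reports

$$\hat v=Z-B\epsilon+\int_{\mathcal I}\hat p(x^w)\,dw,$$

using the same random choices in $\hat p$ for every $w$. This requires only the observed values $Z_a$ and $Y_{i,a_i}$. The output $\hat V$ is the average of the $n$ reports.

Let $v_a$ be the true value of branch $a$, and let $v=\min_av_a$. Define

$$\xi=\max_a|Z_a-\mathbb EZ_a|,\qquad\zeta=\max_{i,a}|Y_{i,a}-v_a|.$$

Bound the largest squared deviation from the mean by the sum of all of them. The induction hypothesis then gives

$$\mathbb E\xi^2\le K\Big(\frac{B\epsilon}K\Big)^2=\frac{\epsilon^2}{B^2},\qquad\mathbb E\zeta\le\frac\epsilon{12}+\sqrt{sK}\,\frac\epsilon{12K}\le\frac\epsilon6 .$$

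Since $|Z-v|\le B\epsilon+\xi$, the point of $\mathcal I$ nearest to $v$ is within $\xi$ of $v$. That point equals $Z-B\epsilon+\int_{\mathcal I}\mathbb I[w<v]\,dw$.

We compare $p(x^w)$ with $\mathbb I[w<v]$ in three ranges.

- For $w<v-\zeta$, the matrix $x^w$ is zero, so the two agree.
- For $w\ge v+\zeta$, the column of a best branch consists of ones, so they differ by at most $1/(8B)$.
- In between, they differ by at most $2$ to the left of $v$ and by at most $1$ to the right.

Now condition on all $Z_a$ and $Y_{i,a}$, use that $\hat p$ is unbiased, and take expectations. We obtain

$$|\mathbb E\hat v-v|\le\mathbb E\xi+3\,\mathbb E\zeta+\frac{2B\epsilon}{8B}\le\frac\epsilon4+\frac\epsilon2+\frac\epsilon4=\epsilon .$$

Averaging over the bundles gives the bound on the bias.

Finally, $|\hat v-v|\le\xi+2B\epsilon+2B\epsilon3^s$, so the standard deviation of $\hat v$ is at most $5B3^s\epsilon$. The reports are independent, and the choice of $n$ gives $\operatorname{Var}\hat V\le\epsilon^2/K^2$. □

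## 2.4 Learning with bandit information

We turn surveys into a learner by dividing time into blocks and exploring at random times within each block, as Awerbuch and Kleinberg (2004) do. Across blocks we run full-information O-REPS. Over $M$ episodes on a network with at most $d$ edges, its regret divided by the number of layers is at most $2\sqrt{M\ln d}$ (Zimin (2013), Theorem 2.2; Zimin and Neu (2013)).

Fix positive integers $u$ and $h$, and a precision $\epsilon\le1/2$ such that $1/\epsilon$ is an integer. Let $r=uh$, and let $d$ be the number of edges of $G_r$. Put

$$M=\epsilon^{-2},\quad J=\kappa^r\epsilon^{-2},\quad\lambda=\ln\frac{2dJ}\epsilon,\quad F=\lceil2\lambda JK^h\rceil,\quad N_i=\frac{(2M)^iF}\epsilon .$$

We define a learner $\mathsf A_i$ on $G_{ih}$ for $0\le i\le u$. The learner $\mathsf A_0$ plays the only edge. For $i\ge1$, view $G_{ih}$ as $G_h$ with every edge replaced by a copy of $G_{(i-1)h}$, called a *component*. Partition the edges of $G_h$ into $K^h$ paths, called *routes*.

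> **Algorithm 1: the learner $\mathsf A_i$ for horizon $N$**
>
> Form $M$ blocks of length $b=\lfloor N/M\rfloor$. Play arbitrarily in the leftover episodes.
>
> **for** each block $\beta=1,\dots,M$:
>
> 1. Obtain a path $\Pi_\beta$ of $G_h$ from full-information O-REPS.
> 2. For every component, draw the query paths of the survey of Lemma 2.2 with precision $\epsilon$.
> 3. Draw a uniformly random ordered sample of $F$ distinct episodes of the block, for exploration. For each route and each query $l$, allot $\lceil\lambda/\epsilon_l^2\rceil$ of them, in a fixed order. Play arbitrarily in any that remain.
> 4. In the allotted episodes, follow the route and play query $l$ in each of its components. Answer the query with the average observed losses.
> 5. In the other $b-F$ episodes, follow $\Pi_\beta$ and run a fresh copy of $\mathsf A_{i-1}$ in each of its components.
> 6. Clip the outputs of the surveys to $[0,1]$ and give them to O-REPS as the loss vector $\hat c_\beta$.

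Step 3 is feasible because each route needs at most $2\lambda J$ episodes.

**Lemma 2.3.** *For $0\le i\le u$ and $N\ge N_i$, the regret of $\mathsf A_i$ against any non-adaptive environment is at most $9i\epsilon\sqrt{\ln d}\cdot n^{ih}N$.*

*Proof.* The case $i=0$ is trivial, so let $i\ge1$. Throughout, we divide the loss of a path by its number of edges.

We have $b\ge2N_{i-1}\ge2F/\epsilon$, and so $b-F\ge N_{i-1}$. The exploration episodes and the leftover episodes number at most $M(F+1)\le\epsilon N$.

Let $y_\beta$ be the average loss vector in block $\beta$, and let $c_\beta(e)$ be the value of component $e$ under $y_\beta$. Both are deterministic, because the environment is non-adaptive. For the same reason, the average loss vector over the episodes allotted to a query does not depend on the query paths.

These episodes form a uniform sample without replacement, to which the inequality of Hoeffding (1963) applies. A given edge and query violate their precision with probability at most $2e^{-2\lambda}$. A survey has at most $J$ queries. So, with probability at least $1-\epsilon$ over the choice of episodes, all answers in the block are valid. Conditioning on that choice and applying Lemma 2.2 gives

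$$\mathbb E|\hat c_\beta(e)-c_\beta(e)|\le\epsilon+\frac\epsilon K+\epsilon\le3\epsilon .$$

The vector $\hat c_\beta$ depends only on the exploration randomness of block $\beta$. It is therefore independent of $\Pi_\beta$, and the bound for O-REPS applies conditionally on all these vectors. For every fixed path $\Pi$ of $G_h$, we get

$$\mathbb E\sum_\beta c_\beta(\Pi_\beta)\le\sum_\beta c_\beta(\Pi)+6\epsilon M+2\sqrt{M\ln d}.\tag{2.1}$$

Given $\Pi_\beta$ and the exploration episodes, each copy of $\mathsf A_{i-1}$ faces a fixed loss sequence of length $b-F$. Losses are nonnegative, so the best path in component $e$ loses at most $bc_\beta(e)$ on that sequence. By induction, the expected loss in step 5 is at most

$$b\,\mathbb Ec_\beta(\Pi_\beta)+9(i-1)\epsilon\sqrt{\ln d}\cdot b .$$

Let $\Pi$ be the sequence of components visited by the best fixed path of $G_{ih}$. The loss of that path is at least $b\sum_\beta c_\beta(\Pi)$. Summing over the blocks and using (2.1) bounds the regret by

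$$\Big(\epsilon+6\epsilon+2\epsilon\sqrt{\ln d}+9(i-1)\epsilon\sqrt{\ln d}\Big)N\le9i\epsilon\sqrt{\ln d}\cdot N .\qquad\square$$

It remains to choose the parameters.

**Theorem 2.1.** *For every $\gamma\in(0,1/2)$ there are $c,C>0$ with the following property. For infinitely many $W$ there is a network $G$, with $L=W^C$ layers of $W$ edges each, such that*

$$\mathcal R_T^{\rm ad}(G)\ge\frac L{1200}\min\{T,\sqrt{WT}\}\quad\text{for all }T\ge1,$$

$$\mathcal R_T^{\rm na}(G)\le W^{-c}LT\quad\text{for all }T\ge W^{1/2+\gamma}.$$

*Proof.* Choose $B$ so large that $\kappa\le K^{1/2+\gamma/4}$. Let $u=\lceil4/\gamma\rceil$ and $a=\gamma/(8u+12)$. Take $G=G_r$ with $r=uh$, and let $h$ grow. Then $W=K^r$ and $L=W^C$, where $C=\ln n/\ln K$.

The edges of $G$ can be partitioned into $W$ paths. Lemma 1.3 with $H=G$, $k=W$ and $m=LW$ gives the first inequality.

For the second, let $1/\epsilon=\lceil W^a\rceil$. With constants that depend only on $\gamma$, both $\lambda$ and $\ln d$ are $\mathcal O(\ln W)$. Hence

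$$N_u=\mathcal O\big(\epsilon^{-2u-3}\kappa^rK^h\ln W\big)=\mathcal O\big(W^{1/2+3\gamma/4}\ln W\big).$$

For large $h$ this is at most $W^{1/2+\gamma}$, and also $9u\epsilon\sqrt{\ln d}\le W^{-a/2}$. Lemma 2.3 gives the claim with $c=a/2$. □

**Corollary 2.1.** *On these networks, which have $d=W^{C+1}$ edges, every horizon $W^{1/2+\gamma}\le T\le W$ satisfies*

$$\mathcal R_T^{\rm ad}(G)\ge\frac{d^{\,c/(C+1)}}{1200}\,\mathcal R_T^{\rm na}(G).$$

# Conclusion

For deterministic transitions and $T\ge L^2W^4$, we determined how far the bandit bound of Zimin (2013) can be improved by any argument that remains valid for adaptive environments. On every network, the limit is $S(G)\sqrt T$ up to a factor $\mathcal O(\log W)$, and an instance of the Proximal Point Algorithm attains it.

We then showed that non-adaptivity permits a further polynomial improvement. On the networks $G_r$, the bounds $\sqrt{LdT}$ and $S(G)\sqrt T$ are trivial until $T$ exceeds $W$. Our learner has vanishing average regret per layer after $W^{1/2+\gamma}$ episodes.

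The exponent $C$ is very large, so the construction is not practical. We proved the separation only for a polynomial range of horizons, and do not know whether it persists as $T\to\infty$ on a fixed network. Theorem 1.1 also does not extend as stated to stochastic transitions: an MDP with one action per state has zero regret, however widely its occupancy measure is spread. Finding the right quantity for that case remains open.
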